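# How many source models does multiple-source adaptation need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hedge-based method of [1] combines $k$ source models, each with loss at most $\epsilon$ on its own domain, into a predictor with loss at most $\epsilon+\delta$ on every mixture of the sources. We ask how many of the $k$ models need to be trained at all. The answer is governed by $M(\delta)$, the largest number of sources that a domain classifier can tell apart with accuracy above $\delta$. That many models always suffice. For every list of sources the bound is attained on some sub-list, up to a constant factor and a small change in $\delta$. A variant of Hedge trains $O(M\ln M)$ models in $O(\ln M)$ rounds, independently of $k$, and this number of rounds is optimal. We also show that a single uniformly weighted ensemble of $O(M\ln k)$ models exists. For Gaussian sources with means in a ball, the number of models is independent of the dimension, and we find its logarithm to second order.

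## 1 Introduction

In the framework of Mansour, Mohri and Rostamizadeh [17], every source supplies a model, and the target is an unknown mixture of the sources. They proved that one distribution-weighted ensemble is accurate on all such targets. The authors of [1] obtain this guarantee constructively by averaging the ensembles visited by Hedge [9]. Both results start from $k$ trained models. When the sources are individual users or devices, this can be the dominant cost.

Two parts of [1] suggest asking whether the cost is necessary. Its Proposition 4.2 shows that Hedge has nothing to do when the supports are disjoint, a case in which no model can be spared. Its Table 4 reports good out-of-domain performance, which its theory does not cover. If overlapping sources can stand in for each other, how many models are needed to serve them all?

One might expect that every source needs a trained source close to it. This is false. There can be arbitrarily many sources, pairwise almost disjoint, and yet a bounded number of models serves all of them. What matters is how many sources can be told apart *simultaneously*. In this sense, a weak form of the disjointness in [1] is the only obstruction to discarding models. The sources to train on must, however, be chosen adaptively, and Hedge does this in an optimal number of rounds.

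## 2 Preliminaries

**Problem setup.** The sources $D_1,\dots,D_k$ are densities with respect to a common measure on $\mathcal X$, and share a labeling function $f$. We write $\langle D,u\rangle=\int Du$, $\ell_h(x)=\ell(h(x),f(x))$ and $L_D(h)=\langle D,\ell_h\rangle$. Throughout, $\epsilon,\delta,\eta\in(0,1)$ and $\epsilon+\delta<1$.

*Training* on source $i$ returns a fixed model $h_i$ with $L_{D_i}(h_i)\le\epsilon$. Nothing else about $h_i$ is known beforehand. We abbreviate $\ell_i=\ell_{h_i}$. The learner knows the densities and can evaluate weighted expected losses on each source. A bound on $L_{D_i}(h)$ for all $i$ gives the same bound on every mixture $D_\lambda=\sum_i\lambda_iD_i$.

**Assumption 1 (Bounded loss).** The loss takes values in $[0,1]$.

**Assumption 2 (Convex loss).** Predictions lie in a convex set, on which $\ell(\cdot,y)$ is convex.

Assumption 1 is stronger than the bound on expected losses in [1]. Without it, a private region of arbitrarily small mass could make a model indispensable. The 0-1 loss is covered if predictions may be randomized.

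**Ensembles.** An *ensemble on $J\subseteq[k]$* is any predictor with $h(x)\in\operatorname{conv}\{h_j(x):j\in J\}$ for all $x$. Our lower bounds hold for all ensembles, even those whose weights depend on $f$.

For a list $S=(j_1,\dots,j_s)$ of sources, with repetitions allowed, put

$$w_a=\frac{D_{j_a}}{\sum_b D_{j_b}},\qquad h_S=\sum_a w_ah_{j_a},\qquad \bar\ell_S=\sum_a w_a\ell_{j_a}.\tag{1}$$

Where the denominator vanishes, set $w_a=0$, $h_S=h_{j_1}$ and $\bar\ell_S=1$. We call $h_S$ the *uniform ensemble* of $S$. It is the distribution-weighted ensemble $h_z$ of [17], with $z$ the empirical distribution of $S$. Convexity gives $\ell_{h_S}\le\bar\ell_S$. Cancelling the denominator, as in [17], gives

$$\sum_a\langle D_{j_a},\bar\ell_S\rangle=\sum_a\langle D_{j_a},\ell_{j_a}\rangle\le s\epsilon.\tag{2}$$

Let $S-a$ be the list with its $a$-th entry deleted. Since $\bar\ell_S=w_a\ell_{j_a}+(1-w_a)\bar\ell_{S-a}$, we have

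$$|\bar\ell_S-\bar\ell_{S-a}|\le w_a.\tag{3}$$

**Counting models and sources.** For nonempty $I\subseteq[k]$, let $N_I(\epsilon,\delta)$ be the least $m$ with the following property. For every admissible loss, every $f$ and all $\epsilon$-accurate models $(h_i)_{i\in I}$, some ensemble on at most $m$ of them has loss at most $\epsilon+\delta$ on each $D_i$, $i\in I$. Put $N(\epsilon,\delta)=\max_I N_I(\epsilon,\delta)$.

The accuracy of the Bayes domain classifier for $J$ under the uniform prior, and the number of distinguishable sources, are

$$\operatorname{acc}(J)=\frac1{|J|}\int\max_{j\in J}D_j,\qquad M(\delta)=\max\{|J|:\operatorname{acc}(J)>\delta\}.$$

Equivalently, $M(\delta)$ is the size of the largest code for the channel $i\mapsto D_i$ with average success probability above $\delta$. We write $M$ for $M(\delta)$.

## 3 Related works

**Multiple-source adaptation.** The methods of [17, 14, 6, 1] take all $k$ models as input. So does that of Zemer, Mansour and Fine [22], who use a channel-capacity program to choose the weights. The Rényi bounds of [18] apply to a source whose model is missing, but inflate $\epsilon$ by its divergence from the mixtures of the others.

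**Learning from many distributions.** Collaborative learning [3] needs only logarithmically many models, but trains them on pooled data, which our setting excludes. Dwork, Hu and Shao [8] characterize how many random domains are needed to do well on *most* domains, assuming that a given class contains one hypothesis good on all of them. We require every domain and have no such class.

**Multi-group learning.** The closest earlier result is the decision-list algorithm of Tosh and Hsu [19] and of Globus-Harris, Kearns and Roth [10]. When the sources are one population conditioned on groups of mass at least $\gamma$, it stops after at most $1/(\gamma\delta)$ updates. In that case $M(\delta)<1/(\gamma\delta)$. Theorem 4.4 adapts their potential argument to arbitrary sources, with no reference population.

### 3.1 Technical priors and our contributions

Our main result, Theorem 4.6, states that for every list of sources and all small $\eta$,

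$$\tfrac{\eta^2}{4}\,M(\delta+3\eta)\le N(\epsilon,\delta)\le M(\delta).$$

To our knowledge, this quantity has not been characterized before. The upper bound persists, up to logarithms, for the predictors used in [1] and [17]. For fixed $\eta$ we obtain the following.

| Predictor | Models | Loss | Theorem |
|---|---|---|---|
| Nested two-model ensembles | $M$ | $\epsilon+\delta$ | 4.4 |
| Average of uniform ensembles | $O(M\ln 2M)$ | $\epsilon+\delta+3\eta$ | 4.3 |
| One uniform ensemble | $O(M\ln 2k)$ | $\epsilon+\delta+2\eta$ | 4.8 |

Theorem 4.5 shows that $\Omega(\ln M)$ rounds of training are necessary for any bound independent of $k$. Theorem 4.7 gives a procedure that is optimal up to a logarithm for the given list itself, with no maximum over sub-lists.

Several ingredients are borrowed. Multiplicative weights with entropic projection is standard in smooth boosting [2]. Dominating a family by one measure is the idea behind coverability [21]. Replacing a mixture by a sample of its components is soft covering [12], which we analyze by leave-one-out stability [5]. Sampling from an equilibrium to make it sparse follows [16]. The hidden chain in Theorem 4.5 is in the spirit of [15], and the greedy step in Theorem 4.7 follows interactive set cover [11].

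All statements concern population losses. Theorem 4.8 is an existence result. We do not know whether the logarithms in the table can be removed.

## 4 Hedge with On-Demand Training

We first clip the sources by a common envelope. This step requires no training.

**Lemma 4.1.** *There is $F\subseteq[k]$ with $|F|\le M(\delta)$ such that $\nu=\max_{j\in F}D_j$ satisfies $\int(D_i-\nu)_+\le\delta$ for all $i$.*

*Proof.* Start with $F=\emptyset$ and $\nu=0$, and add a violating index while there is one. Each addition increases $\int\nu$ by more than $\delta$, so $\operatorname{acc}(F)>\delta$ at the end. □

Put $\Gamma=\int\nu\le M$, $P_i=\min(D_i,\nu)$ and $P_\lambda=\sum_i\lambda_iP_i$. For every predictor $h$,

$$L_{D_i}(h)\le\langle P_i,\ell_h\rangle+\delta.\tag{4}$$

**Lemma 4.2 (Leave one domain out).** *Let $\nu\ge0$ be any integrable function, and define $\Gamma$ and $P_i$ from it as above. Every list $S=(j_1,\dots,j_s)$ satisfies*

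$$\sum_a\langle P_{j_a},\bar\ell_{S-a}\rangle\le s\epsilon+\Gamma.\tag{5}$$

*If $AW$ is a fixed, possibly empty, list $A$ followed by a list $W$ of $n$ independent draws from $\lambda\in\Delta_k$, then*

$$\mathbb E\,\langle P_\lambda,\bar\ell_{AW}\rangle\le\epsilon+\frac{|A|\epsilon+\Gamma}{n+1}.\tag{6}$$

*Proof.* By (3), the left side of (5) is at most $\sum_a\langle D_{j_a},\bar\ell_S\rangle+\sum_a\langle\nu,w_a\rangle$. Now use (2) and $\sum_aw_a\le1$.

For (6), apply (5) to $A$ followed by $n+1$ draws, and discard the nonnegative terms belonging to $A$. Each deleted draw is independent of the others, so each of the $n+1$ remaining terms has expectation $\mathbb E\langle P_\lambda,\bar\ell_{AW}\rangle$. □

Taking $\nu=\max_{j\in J}D_j$ in (5), with $|J|\ge2$, gives a guarantee for out-of-domain evaluation:

$$\frac1{|J|}\sum_{j\in J}L_{D_j}(h_{J\setminus j})\le\epsilon+\operatorname{acc}(J).$$

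The average price of leaving out a domain is thus at most the accuracy of the domain classifier.

To make the clipped sources probability densities, adjoin a point $\bot$ of measure one, at which all losses are zero. Set $P_i(\bot)=1-\int_{\mathcal X}P_i$. Let $\pi=\nu/(\Gamma+1)$ on $\mathcal X$ and $\pi(\bot)=1/(\Gamma+1)$.

> **Algorithm 1: Hedge with on-demand training**
>
> **Input:** sources $D_1,\dots,D_k$; parameters $\delta,\eta$; number of rounds $T$
>
> **Output:** $\bar h=\frac1T\sum_{t=1}^T h_{S_t}$
>
> Compute $\nu$ by Lemma 4.1. Set $\beta=4\eta$ and $n=\lceil\Gamma/\eta\rceil$. For $t=1,\dots,T$:
>
> 1. Choose $\lambda_t\in\Delta_k$ maximizing $\beta\sum_{s<t}\langle P_\lambda,u_s\rangle-\mathrm{KL}(P_\lambda\|\pi)$.
> 2. Draw a list $S_t$ of $n$ independent indices from $\lambda_t$, and train on them.
> 3. Let $u_t=\ell_{h_{S_t}}$, and evaluate $\langle P_i,u_t\rangle$ for all $i$.

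Step 1 is a concave maximization. For disjoint sources, $\mathrm{KL}(P_\lambda\|\pi)=\sum_i\lambda_i\ln\lambda_i+\ln(k+1)$, and the step is the usual Hedge update. In general, the regularizer measures entropy over inputs rather than over source indices, which removes the dependence on $k$.

**Theorem 4.3.** *Let $\xi\in(0,1)$ and $T=\lceil\ln((\Gamma+1)/\xi)/(2\eta^2)\rceil$. Algorithm 1 trains $O(M\ln(2M/\xi)/\eta^3)$ models in $T$ rounds. With probability at least $1-\xi$,*

$$L_{D_\lambda}(\bar h)\le\epsilon+\delta+3\eta\qquad\text{for all }\lambda\in\Delta_k.$$

*Proof.* At most $nT$ models are trained. Let $X_t=\langle P_{\lambda_t},u_t\rangle\in[0,1]$. By (6) with $A$ empty, its expectation given the earlier rounds is at most $\epsilon+\eta$. By the Azuma–Hoeffding inequality, $\frac1T\sum_tX_t\le\epsilon+2\eta$ except with probability $e^{-2T\eta^2}\le\xi$.

Using (4), convexity, and the regret bound of Proposition A.1, we get for every $i$

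$$L_{D_i}(\bar h)\le\delta+\frac1T\sum_t\langle P_i,u_t\rangle\le\delta+\eta+\frac1T\sum_tX_t\le\epsilon+\delta+3\eta.\qquad\square$$

### 4.1 Sequential Training versus Hedge

Training one model at a time saves both the logarithm and the slack $\eta$.

> **Algorithm 2: Sequential training**
>
> Train on source 1, and set $h=h_1$ and $\nu=D_1$. While some $i$ has $L_{D_i}(h)>\epsilon+\delta$:
>
> 1. Train on $i$, unless this has already been done.
> 2. Set $\nu\leftarrow\max(\nu,D_i)$.
> 3. Set $h\leftarrow(1-D_i/\nu)\,h+(D_i/\nu)\,h_i$, where $0/0=0$.

**Theorem 4.4.** *However the violating sources are chosen, Algorithm 2 trains at most $M(\delta)$ models and stops after fewer than $M(\delta)/\delta$ updates.*

*Proof.* Let $\Psi=\langle\nu,1-\ell_h\rangle$. Initially $\Psi\ge1-\epsilon>\delta$. Mark the values after an update by primes. By convexity and $\nu'\ge\nu$,

$$\Psi'\ge\langle\nu',1-\ell_h\rangle+\langle D_i,\ell_h-\ell_i\rangle>\Psi+\delta.$$

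After $t$ updates, the set $J$ of trained sources therefore satisfies

$$|J|\ge\int\max_{j\in J}D_j\ge\Psi>(t+1)\delta\ge|J|\delta.$$

Hence $\operatorname{acc}(J)>\delta$, so $|J|\le M(\delta)$ and $t<M(\delta)/\delta$. □

Algorithm 2 may need $M$ successive rounds, whereas Hedge needs $O(\ln M)$. We now show that the latter cannot be improved. An *$r$-round procedure* trains $r$ batches of models and outputs an ensemble on them. It may be randomized, may know $f$, and may inspect all earlier models in full before choosing a batch.

**Theorem 4.5.** *Let $b=\lceil2/\epsilon\rceil$, let $r,n\ge1$ be integers, and put $K=b^r$. Take as sources the uniform distributions on all $n$-element subsets of a set of size $Kn$. Then $K\le M(\delta)<K/\delta$. For every $r$-round procedure that trains at most $\frac12e^{2n/b^2}$ models, there are $\epsilon$-accurate models for which, with probability at least $1/2$, its output has absolute loss $1$ on some source.*

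Here $k\le(eK)^n$, so $e^{2n/b^2}\ge k^{2/(b^2\ln(eK))}$. With $r$ rounds, a power of $k$ models is therefore needed. With $O(r)$ rounds, at fixed accuracy, Algorithm 1 trains a number independent of $k$. The case $r=1$ covers every method that selects sources from their densities alone, including all covering arguments.

*Proof.* There are $K$ disjoint sources, and $\int\max_iD_i=K$. This gives the bounds on $M(\delta)$.

Take $f\equiv0$ and predictions in $[0,1]$. Let $B_0=\mathcal X$. For $t\le r$, let $B_t$ be a uniformly random subset of $B_{t-1}$ of size $|B_{t-1}|/b$, and let $B_{r+1}=\emptyset$. For the source with support $C$, let $t(C)$ be the least $t\ge1$ with $|C\cap B_t|\le\epsilon n$. Its model is the indicator of $B_{t(C)}$, which is $\epsilon$-accurate.

Consider a modified run in which a request for $C$ in round $t$ is answered by the indicator of $B_{\min(t(C),t)}$. In this run, the requests of round $t$ depend only on $B_1,\dots,B_{t-1}$ and the procedure's coins. Given these, $|C\cap B_t|$ is hypergeometric, with at most $n$ draws and success fraction $1/b$. Hoeffding's inequality for sampling without replacement [13] gives

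$$\Pr\big(|C\cap B_t|>\epsilon n\big)\le\Pr\big(|C\cap B_t|>2n/b\big)\le e^{-2n/b^2}.$$

By a union bound, with probability at least $1/2$ every request $C$ in every round $t$ has $t(C)\le t$. On this event the modified and true runs coincide, and every trained model equals $1$ on $B_r$. Since $|B_r|=n$, this set is the support of a source, on which the output has loss $1$. Averaging yields a fixed chain with the stated failure probability. □

### 4.2 When Is a Source Model Unnecessary?

Distinguishable sources can always be given models of which a constant fraction are indispensable.

**Theorem 4.6.** *Let $\eta\le\epsilon$ and $\epsilon+\delta+3\eta\le1$. For every list of sources,*

$$\tfrac{\eta^2}{4}\,M(\delta+3\eta)\le N(\epsilon,\delta)\le M(\delta).$$

*The lower bound holds already for the absolute loss, and for the squared loss, on $[0,1]$.*

*Proof.* The upper bound is Theorem 4.4 applied to each $I$.

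For the lower bound, take $J$ with $|J|=M(\delta+3\eta)$ and $\operatorname{acc}(J)>\delta+3\eta$. Let $(B_j)_{j\in J}$ be the disjoint decision regions of its Bayes domain classifier. Put $\alpha=\delta+2\eta$ and $J'=\{j\in J:D_j(B_j)>\alpha\}$. Then

$$(\alpha+\eta)|J|<\sum_{j\in J}D_j(B_j)\le|J'|+\alpha|J|,$$

so $|J'|>\eta|J|$.

Select each member of $J'$ independently with probability $\eta/2$. Given that $j$ is selected, the regions of the other selected indices have expected $D_j$-mass at most $\eta/2$. Their mass thus exceeds $\eta$ with probability at most $1/2$. Remove every $j$ for which it does. In expectation at least $\eta|J'|/4$ indices remain. Hence there is $I$ with $|I|>\eta^2|J|/4$ such that, writing $B=\bigcup_{j\in I}B_j$,

$$D_j(B_j)>\alpha,\qquad D_j(B\setminus B_j)\le\eta\qquad(j\in I).$$

Take the absolute loss, $f\equiv0$ and $\tau=(\epsilon-\eta)/(1-\alpha)\in[0,1)$. For $j\in I$, let $h_j$ equal $0$ on $B_j$, $1$ on $B\setminus B_j$, and $\tau$ outside $B$. Then $L_{D_j}(h_j)\le\eta+\tau(1-\alpha)=\epsilon$.

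An ensemble on $I\setminus\{j\}$ equals $1$ on $B_j$ and $\tau$ outside $B$. Its loss on $D_j$ is at least

$$D_j(B_j)+\tau\big(1-D_j(B_j)-\eta\big)>\alpha+\tau(1-\alpha)-\eta=\epsilon+\delta.$$

So all $|I|$ models are needed. For the squared loss, let the models predict $\sqrt\tau$ outside $B$. □

The full list can be easier than its hardest sub-list. For instance, if mixtures of the sources are themselves listed as sources, one can train on them, as in [3]. Hedge can exploit any such advantage without being told of it.

**Theorem 4.7.** *Let $N_0=N_{[k]}(\epsilon,\delta)$. There is a procedure, not depending on $N_0$, that attains loss at most $\epsilon+\delta+3\eta$ on every source and trains at most*

$$1+\big\lceil N_0\ln(1/\eta)\big\rceil\left\lceil\frac{\ln(M(\eta)+1)}{2\eta^2}\right\rceil$$

*models.*

*Proof.* Use the envelope of Lemma 4.1 with $\eta$ in place of $\delta$. Fix $\lambda$ and let $Q$ be the restriction of $P_\lambda$ to $\mathcal X$. We first construct an ensemble $h$ with $\langle Q,\ell_h\rangle\le\epsilon+\delta+\eta$, starting from $h=h_1$.

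Write $u=\ell_h$ for the current loss. For each $j$ there are $c_j\ge0$ and $\phi_j:\mathcal X\to[0,1]$ such that

$$\langle D_j,u(1-\phi_j)\rangle\le\epsilon,\qquad g_j:=\langle Q,u\phi_j\rangle=\langle\min(Q,c_jD_j),u\rangle-c_j\epsilon.\tag{7}$$

If $\langle D_j,u\rangle\le\epsilon$, take $c_j=0$ and $\phi_j=0$. Otherwise use the Neyman–Pearson construction. Let $c_j$ be the least $c\ge0$ with $\int_{\{Q>cD_j\}}D_ju\le\epsilon$. Set $\phi_j=1$ where $Q<c_jD_j$ and $\phi_j=0$ where $Q>c_jD_j$. On ties, choose a constant value making $\langle D_j,u(1-\phi_j)\rangle=\epsilon$. Then $\min(Q,c_jD_j)=Q\phi_j+c_jD_j(1-\phi_j)$, which gives (7).

By (7), the functions $u(1-\phi_j)$ are $\epsilon$-accurate models for the absolute loss and the zero labeling. By the definition of $N_0$, some ensemble of them on a set $J$ with $|J|\le N_0$ has loss at most $\epsilon+\delta$ under $D_\lambda$. This ensemble is pointwise at least $u(1-\sum_{j\in J}\phi_j)$, and $Q\le D_\lambda$. Therefore

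$$\max_jg_j\ge\frac{\langle Q,u\rangle-\epsilon-\delta}{N_0}.$$

Train on a maximizing $j$, and replace $h$ by $(1-w)h+wh_j$, where $w=\min(Q,c_jD_j)/Q$ and $0/0=0$. By convexity and (7), the new loss under $Q$ is at most

$$\langle Q,u\rangle-\langle\min(Q,c_jD_j),u\rangle+c_j\epsilon=\langle Q,u\rangle-g_j.$$

The excess over $\epsilon+\delta$ thus shrinks by a factor $1-1/N_0$. We stop once it is at most $\eta$, which takes at most $\lceil N_0\ln(1/\eta)\rceil$ steps.

Now run Algorithm 1 for $T=\lceil\ln(\Gamma+1)/(2\eta^2)\rceil$ rounds, using this ensemble for $\lambda_t$ in place of $h_{S_t}$. Proposition A.1 and (4) each add $\eta$ to the loss, and $\Gamma\le M(\eta)$. □

### 4.3 When Are Uniform Weights Enough?

Uniform weights are shown in [1] to suffice for disjoint sources. They suffice for arbitrary sources, once a short list with repetitions has been chosen. For bounded losses, this gives a sparse form of the existence theorem of [17].

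The difficulty is that one sampled source can dominate the weights (1) wherever its density is large, so a sampled ensemble need not concentrate pointwise. We therefore take a fixed point of the *expected* losses, and prove concentration only after integrating over $x$.

**Theorem 4.8.**

*(a) Some list $S$ of length $O(M\ln(2k)/\eta^3)$ satisfies $L_{D_i}(h_S)\le\epsilon+\delta+2\eta$ for all $i$.*

*(b) If the clipped densities $P_j$ replace $D_j$ in (1), then length $O(M\ln(2M/\eta)/\eta^3)$ suffices for loss $\epsilon+\delta+3\eta$.*

*Proof.* (a) Let $c=\lceil4\ln(2k)/\eta^2\rceil$ and $n=\lceil(c+1)M/\eta\rceil$. Let $A$ contain $c$ copies of each member of the set $F$ from Lemma 4.1. The densities in $A$ sum to at least $c\nu$. For a list $W$ of $n$ independent draws from $\lambda$, define

$$\mu_i(\lambda)=\mathbb E\,\langle P_i,\bar\ell_{AW}\rangle.$$

Each $\mu_i$ is a polynomial in $\lambda$, and (6) gives $\sum_i\lambda_i\mu_i(\lambda)\le\epsilon+\eta$.

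Let $\Pi$ be Euclidean projection onto $\Delta_k$. By Brouwer's theorem, $\lambda=\Pi(\lambda+\mu(\lambda))$ for some $\lambda$. This means that $\mu(\lambda)\cdot(\lambda'-\lambda)\le0$ for all $\lambda'\in\Delta_k$. Hence $\mu_i(\lambda)\le\epsilon+\eta$ for every $i$. Draw $W$ from this $\lambda$.

Fix $i$, let $Z=\langle P_i,\bar\ell_{AW}\rangle$, and let $Z_a$ be the same quantity with the draw in position $a$ deleted. By (3), $|Z-Z_a|\le\langle P_i,w_a\rangle$. These bounds sum to at most $1$. Each of them also satisfies

$$\langle P_i,w_a\rangle\le\int_{\{\nu>0\}}\nu\,\frac{D_{j_a}}{c\nu}\le\frac1c.$$

Lemma B.1 gives $\Pr(Z>\epsilon+2\eta)\le e^{-c\eta^2/4}\le1/(2k)$. So one realization of $S=AW$ works for all $i$, and (4) completes the proof.

(b) Take $c=\lceil4\ln(2M/\eta)/\eta^2\rceil$ instead. Relations (2) and (3) hold with $P_j$ in place of $D_j$, and $P_j=D_j$ for $j\in F$. Hence Lemma 4.2 and the fixed-point step are unchanged.

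Now every draw has $w_a(x)\le1/c$ wherever $\nu(x)>0$, so Lemma B.1 applies to $\bar\ell_{AW}(x)$ itself. The set of $x$ at which this exceeds its mean by more than $\eta$ has expected $\nu$-mass at most $\Gamma e^{-c\eta^2/4}\le\eta$. Choose a realization for which that mass is at most $\eta$. Since $P_i\le\nu$, it satisfies $\langle P_i,\bar\ell_{AW}\rangle\le\mu_i(\lambda)+2\eta$ for all $i$ at once. Apply (4). □

## 5 Examples

### 5.1 Gaussian Sources

Let $N_R$ be the supremum of $N(\epsilon,\delta)$ over all dimensions $d$ and all finite lists of sources $\mathcal N(\theta_j,I_d)$ with $\|\theta_j\|\le R$. Let $\Phi$ be the standard normal distribution function, and put $q=\Phi^{-1}(1-\delta)$.

**Corollary 5.1.** *$N_R$ is finite for every $R$. For fixed $\epsilon$ and $\delta$, as $R\to\infty$,*

$$\ln N_R=\frac{R^2}{2}+qR+O(\ln R).$$

*Proof.* Since $N_R$ is nondecreasing, it suffices to treat large $R$. Let $D_0=\mathcal N(0,I_d)$ and $\ln K=R^2/2+qR+1\ge0$. For any $J$,

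$$\max_{j\in J}D_j\le KD_0+\sum_{j\in J}D_j\mathbf 1\{D_j>KD_0\}.$$

If $\|\theta_j\|=r>0$, then $D_j(D_j>KD_0)=\Phi(r/2-(\ln K)/r)$, which increases with $r$. If $r=0$, this mass is zero. Thus

$$\operatorname{acc}(J)\le K/|J|+\Phi(-q-1/R)=K/|J|+\delta-\Theta(1/R),$$

and $M(\delta)=O(KR)$. Theorem 4.6 gives the upper bound.

For the lower bound, put $\eta=1/R$, $t=R+\Phi^{-1}(1-\delta-5\eta)$ and $d=\lceil\eta e^{t^2/2}\rceil$. Take the $d$ means $Re_j$. Under source $j$, coordinate $j$ exceeds $t$ with probability $\delta+5\eta$. Some other coordinate exceeds $t$ with probability at most $(d-1)e^{-t^2/2}\le\eta$. The largest coordinate therefore identifies the source with probability at least $\delta+4\eta$. Theorem 4.6 gives $N_R\ge\eta^2d/4$, and $t^2/2=R^2/2+qR+O(1)$. □

For large $R$, the means $Re_j$ give arbitrarily many sources at pairwise total variation distance close to $1$. Nevertheless, a bounded number of their models serves them all.

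### 5.2 Memoryless Sources

Suppose that an input consists of $n$ symbols, obtained by passing a source-specific word through a fixed discrete memoryless channel of capacity $C>0$ nats. Take one source for each word. The channel coding theorem and its strong converse [20] state that $\ln M(\delta)=nC+o(n)$ for every fixed $\delta\in(0,1)$. Theorem 4.6 then gives

$$\ln N(\epsilon,\delta)=nC+o(n).$$

So Shannon capacity is the exponential growth rate of the number of source models needed.

## A Regret bound for Hedge over clipped sources

**Proposition A.1.** *Let $u_1,\dots,u_T$ take values in $[0,1]$, and let $\lambda_t$ be chosen by step 1 of Algorithm 1. If $T\ge\ln(\Gamma+1)/(2\eta^2)$, then for every $i$,*

$$\frac1T\sum_t\langle P_i,u_t\rangle\le\frac1T\sum_t\langle P_{\lambda_t},u_t\rangle+\eta.$$

*Proof.* Since $P_\lambda\le(\Gamma+1)\pi$, the function $\lambda\mapsto\mathrm{KL}(P_\lambda\|\pi)$ is continuous, with values in $[0,\ln(\Gamma+1)]$. Let $G_t(\lambda)$ be the objective in round $t$, and let $V_t$ be its maximum. Up to an additive constant, $G_t(\lambda)=-\mathrm{KL}(P_\lambda\|Q_t)$, where $Q_t\propto\pi\exp(\beta\sum_{s<t}u_s)$.

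We use the Pythagorean inequality [7, Theorem 2.2]: if $P^*$ attains a finite minimum of $\mathrm{KL}(\cdot\|Q)$ over a convex set of distributions, then every $P$ in that set satisfies $\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|Q)$. It gives the first line of

$$\begin{aligned}G_{t+1}(\lambda)&\le V_t+\beta\langle P_\lambda,u_t\rangle-\mathrm{KL}(P_\lambda\|P_{\lambda_t})\\&\le V_t+\ln\langle P_{\lambda_t},e^{\beta u_t}\rangle\\&\le V_t+\beta\langle P_{\lambda_t},u_t\rangle+\beta^2/8.\end{aligned}$$

The second line is the Gibbs variational inequality, and the third is Hoeffding's lemma.

Maximize over $\lambda$ and sum over $t$. We have $V_1\le0$ and $V_{T+1}\ge\beta\sum_t\langle P_i,u_t\rangle-\ln(\Gamma+1)$. The average regret is therefore at most $\beta/8+\ln(\Gamma+1)/(\beta T)\le\eta$. □

## B Concentration under deletions

We use the modified logarithmic Sobolev inequality [4, Theorem 6.6]. Let $Z$ be a bounded function of $n$ independent random variables. For each $a$, let $Z_a$ be any function of all of them except the $a$-th. With $\psi(v)=e^v-v-1$, every real $s$ satisfies

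$$s\,\mathbb E[Ze^{sZ}]-\mathbb E[e^{sZ}]\ln\mathbb E[e^{sZ}]\le\sum_a\mathbb E\big[e^{sZ}\psi(-s(Z-Z_a))\big].\tag{8}$$

**Lemma B.1.** *Suppose that always $|Z-Z_a|\le1/c$ for all $a$, and $\sum_a|Z-Z_a|\le1$. Then for $0<\eta\le1$,*

$$\Pr(Z>\mathbb EZ+\eta)\le e^{-c\eta^2/4}.$$

*Proof.* The hypotheses give $\sum_a(Z-Z_a)^2\le1/c$, and $\psi(v)\le v^2$ for $|v|\le1$. For $0<s\le c$, the right side of (8) is thus at most $(s^2/c)\,\mathbb Ee^{sZ}$. Dividing by $s^2\,\mathbb Ee^{sZ}$ gives

$$\frac{d}{ds}\Big(\frac1s\ln\mathbb Ee^{sZ}\Big)\le\frac1c.$$

The expression in parentheses tends to $\mathbb EZ$ as $s\to0$. Integrating yields $\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le s^2/c$. Markov's inequality with $s=c\eta/2$ completes the proof. □
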